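\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{informal}{Theorem}
\renewcommand{\theinformal}{\Alph{informal}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Constant-Factor Blackwell Dominance from Lehmann Precision\\ in Bayesian Localization and TP2 Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lehmann precision ranks two sensors in monotone decision problems. This paper shows that the ranking survives, up to absolute constants, when monotonicity is dropped. Suppose that sensor 2 is totally positive of order two (TP2) and is at least as informative as sensor 1 on every pair of states. Let the scalar state be constant, or Markov with a TP2 transition density. We prove that sensor 2 earns a fixed fraction of the optimal reward of sensor 1 in every decision problem about the current state with nonnegative rewards. The fraction does not depend on the prior, the number of states or the number of observations. We obtain $1/80$ in general and $1/3$ for one observation. For additive log-concave noise and a constant or TP2 Gauss--Markov state, we obtain the best possible fraction, $1/2$. We also prove that the filtering error covariance of every vector-valued function of the state under sensor 2 is at most twice that under sensor 1, and that the factor two is sharp under our assumptions. For arbitrary transition kernels, neither conclusion holds with any absolute constant. The results give bounds for controlled sensing with any finite number of states.
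\end{abstract}

\section{Introduction}\label{sec:intro}

A real-valued Markov process $X_1,X_2,\dots$ can be observed by either of two sensors. Sensor $u\in\{1,2\}$ produces the record $Y^{(u)}_{1:k}$ by time $k$, and the optimal filter turns this record into the posterior law $\pi^{(u)}_k$ of $X_k$. Localization is the case of a constant state. We would like to compare the two filters at all times using only the two observation kernels.

Blackwell dominance \cite{Bla53} gives such a comparison for every convex function of the posterior. It requires sensor 1 to be a garbling of sensor 2, which is a severe restriction. Even uniform noise on $[0,0.9]$ does not Blackwell dominate uniform noise on $[0,1]$ \cite{Leh88}. Lehmann precision \cite{Leh88} is much weaker and is easy to check. Krishnamurthy \cite{Kri19} brought it to localization and filtering, in order to compare convex functions of the scalar conditional mean.

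That comparison concerns one increasing function of the state. It does not cover the error in a periodic or vector-valued function, a decision about whether the state lies in a given set, or the value function of a partially observed Markov decision process (POMDP) with three or more states. For this reason \cite{Kri19} leaves multivariate dominance open and treats POMDPs with two states only. Exact dominance does fail in these problems. Our question is how much can be lost by using the more precise sensor, and whether the loss accumulates over time.

\begin{informal}[Informal]\label{thm:A}
Let sensor 2 be TP2 and more precise than sensor 1, and let the state be constant or have TP2 transitions. At every time $k$, and in every decision problem about $X_k$ with nonnegative rewards, sensor 2 earns at least $1/80$ of the optimal expected reward of sensor 1. If both sensors have additive log-concave noise and the state is constant or TP2 Gauss--Markov, it earns at least $1/2$, and $1/2$ is best possible.
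\end{informal}

For finite alphabets this says that the entire record of sensor 1 can be simulated from that of sensor 2, without knowledge of the state, so that the simulated law is at least a fixed multiple of the true law. Blackwell dominance is the case where the multiple is one.

A bound on rewards says little about small estimation errors. The second result controls these directly.

\begin{informal}[Informal]\label{thm:B}
Let sensor 2 be TP2 and more precise than sensor 1, and let the state be constant or have TP2 transitions. For every square integrable, vector-valued function $g$ and every $k$, the minimum mean square error (MSE) for $g(X_k)$ under sensor 2 is at most twice that under sensor 1. The same holds for the error probability of every binary decision about $X_k$. The factor two is best possible when sensor 1 is not required to be TP2.
\end{informal}

The main point of both theorems is uniformity. A bound proved for one observation and then iterated deteriorates exponentially in $k$. Our constants depend neither on $k$ nor on the number of states. As an application, when the dynamics are TP2 and one TP2 sensor is more precise than all the others, no adaptive sensing policy can reduce the MSE below half of that obtained by always using this sensor.

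{\em Limitations}. We do not claim that $1/80$, or the one-step constant $1/3$, is optimal. Theorem~\ref{thm:A} compares total rewards, not gains over acting without observations. Theorem~\ref{thm:B} extends to the losses in Theorem~\ref{thm:risk}, but we do not prove it for arbitrary losses. If both sensors are TP2, our examples show only that the best factor is at least $3/2$ for error probabilities and $9/8$ for the MSE.

{\em Related Works}. Lehmann's theorem \cite{Leh88} covers the monotone problems of Karlin and Rubin \cite{KR56}. It has been extended to larger classes of monotone problems \cite{QS09,Kim23} and to multidimensional samples \cite{DOS21}. Jewitt \cite{Jew07} identifies the order with Blackwell dominance on pairs of states, and Ganuza and Penalva \cite{GP10} study convex dominance of conditional means. Recently, Cheng and Kim \cite{CK26} characterized the smooth information measures that respect Lehmann's order exactly. These works describe when there is no loss. We bound the loss in the remaining problems, and we know of no earlier bound of this kind that is uniform in the number of states.

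Le Cam's deficiency \cite{LeC64,Tor91} measures the additive failure of Blackwell dominance for a given pair of sensors. Our bounds are multiplicative and hold for a whole class of pairs. The large-sample results of \cite{MPST21,FFHT24} give exact Blackwell dominance beyond a sample size that depends on the experiments, under conditions on R\'enyi divergences. Our bounds hold from the first observation.

Several ingredients of the proofs are borrowed. Lemma~\ref{lem:match} is Lehmann's threshold construction, applied to one observation at a time. The maximal inequality (\ref{eq:ville}) uses the method of Newman and Wright \cite{NW82}. Slicing a unimodal density into uniform layers is familiar from Wilson's coupling \cite{Wil00}. We do not use the global theorem of \cite{Kri19}. Its proof treats a superlevel set of the conditional mean as an orthant, whereas for Gaussian noise that set is a half-space.

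{\em Organization}. Sec.~\ref{sec:main} gives the model and the main theorems. Sec.~\ref{sec:examples} establishes sharpness by examples, and Sec.~\ref{sec:pomdp} treats controlled sensing. The main inequalities are proved in the appendices.

\section{Constant-Factor Dominance for Localization and Filtering}\label{sec:main}

\subsection{Localization and Filtering Models}

The state space $\X$ is a Borel subset of $\R$, finite or not, and the law of $X_1$ is arbitrary. Given the state path, the observations $Y^{(u)}_t$ are independent, with jointly measurable densities $B_u(X_t,\cdot)$. Sensor 1 takes values in any standard Borel space. Sensor 2 is real valued with a Lebesgue density, or integer valued. In the second case we add independent noise, uniform on $[0,1)$, to each observation. This changes no posterior, so we always assume a Lebesgue density. ``Increasing'' means nondecreasing.

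Fix $k$. A {\em reward} is a function $r(x,a)\ge0$ of the state and of an action in a finite set, with each $r(X_k,a)$ integrable. Its value under sensor $u$ is
\begin{equation}\label{eq:value}
V_u(r)=\E\max_a\int r(x,a)\,\pi^{(u)}_k(dx).
\end{equation}
A {\em binary loss} is a function $L(x,a)\ge0$, $a\in\{0,1\}$, with each $L(X_k,a)$ integrable. For such an $L$, and for $g:\X\to\R^m$ with $g(X_k)$ square integrable, put
\[
e_u(L)=\E\min_{a}\int L(x,a)\,\pi^{(u)}_k(dx),\qquad
\Sigma_u(g)=\E\operatorname{Cov}\bigl(g(X_k)\mid Y^{(u)}_{1:k}\bigr).
\]
The MSE for $g$ is the trace of $\Sigma_u(g)$. No monotonicity is imposed on $r$, $L$ or $g$.

\subsection{Assumptions and Main Results}

A nonnegative function $F$ is TP2 if $F(x,y)F(x',y')\ge F(x,y')F(x',y)$ whenever $x<x'$ and $y<y'$.

\begin{enumerate}
\item[(A1)] [TP2 sensor] $B_2(x,y)$ is TP2.
\item[(A2)] [Precision] For every $x<x'$ there is a Markov kernel $M$, which may depend on the pair, such that $B_1(x,\cdot)=B_2(x,\cdot)M$ and $B_1(x',\cdot)=B_2(x',\cdot)M$.
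\item[(A3)] [Dynamics] Either $X_t=X_1$ for all $t$, or the state has TP2 transition densities with respect to a $\sigma$-finite measure on $\X$.
\end{enumerate}

\begin{theorem}[Blackwell dominance up to a constant]\label{thm:reward}
Assume (A1) and (A2). Then
\begin{equation}\label{eq:main}
V_2(r)\ge c\,V_1(r)\quad\text{for every reward }r
\end{equation}
in each of the following cases.
\begin{enumerate}
\item $c=1/80$, for every $k$, if (A3) holds.
\item $c=1/3$, for $k=1$.
\item $c=1/2$, for every $k$, if $Y^{(u)}_t=X_t+W^{(u)}_t$ with log-concave noise densities, and the state is either constant or Gauss--Markov. Here Gauss--Markov means $X_{t+1}=\lambda X_t+\xi_t$ with $\lambda\ge0$ and with $X_1,\xi_1,\xi_2,\dots$ independent and nondegenerate Gaussian.
\end{enumerate}
The constant in case 3 cannot be increased.
\end{theorem}

Case 2 applies to one filter update from a common predicted law, whatever the dynamics.

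To interpret (\ref{eq:main}), let all alphabets be finite, and let $\mathsf B_u$ be the matrix of conditional probabilities of $Y^{(u)}_{1:k}$ given $X_k$. By separation of convex sets, (\ref{eq:main}) holds if and only if some stochastic matrix $K$ satisfies
\[
\mathsf B_2K\ge c\,\mathsf B_1\quad\text{entrywise}.
\]
For $c=1$ this is Blackwell's factorization.

\begin{theorem}[Factor two for estimation errors]\label{thm:risk}
Assume (A1)--(A3). The following hold for every $k$.
\begin{enumerate}
\item $e_2(L)\le2\,e_1(L)$ for every binary loss $L$.
\item Let $\phi$ be continuous and convex on a closed interval containing the range of a real function $g$. Suppose $G=g(X_k)$ and $\phi(G)$ are integrable, and put $m_u=\E[G\mid Y^{(u)}_{1:k}]$. Then
\begin{equation}\label{eq:jensen}
\E\phi(G)-\E\phi(m_2)\le2\bigl[\E\phi(G)-\E\phi(m_1)\bigr].
\end{equation}
\item $\Sigma_2(g)\preceq2\,\Sigma_1(g)$ in the positive semidefinite order, for every square integrable $g:\X\to\R^m$.
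\end{enumerate}
The factor two cannot be decreased in any of these statements.
\end{theorem}

Take $\phi(t)=t\log t$ in (\ref{eq:jensen}) and sum over the indicators of a finite partition of $\X$. This gives the same factor two for the conditional entropy of any finite-valued function of $X_k$.

\begin{corollary}[Vector states]\label{cor:vector}
Let the state be a constant vector in $\X^d$ with an arbitrary prior. Let each coordinate be observed $k$ times, conditionally independently, by sensors satisfying (A1) and (A2). Then Theorem~\ref{thm:risk} holds for functions of the whole vector with $2^d$ in place of $2$. The factor $2^d$ cannot be decreased.
\end{corollary}

The inequalities are proved in Appendices~\ref{app:reward} and~\ref{app:risk}. The sharpness assertions are proved in Sec.~\ref{sec:examples}.

\subsection{Discussion of Assumptions (A1)--(A3)}

{\bf (A1)}. Only the better sensor needs monotone likelihood ratios. Apart from case 3 of Theorem~\ref{thm:reward}, sensor 1 may have heavy tails or an unordered alphabet. An additive sensor with log-concave noise satisfies (A1).

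{\bf (A2)}. If both sensors are TP2, (A2) is Lehmann's order \cite{Leh88,Jew07}. For additive log-concave noise it says that $W^{(1)}$ is larger than $W^{(2)}$ in the dispersive order \cite{Leh88}. It also follows from the one-step convex dominance studied in \cite{Kri19}. Indeed, under a two-point prior the conditional mean is an affine coordinate for the posterior, so its convex dominance is Blackwell dominance on that pair. No signed ratio condition is needed.

{\bf (A3)}. This includes every model $X_{t+1}=f(X_t)+\xi_t$ with $f$ increasing and independent log-concave process noise. It allows monotone comparisons to pass from one observation to $k$ observations without loss. Our proofs first make such a comparison for the whole record and only then remove monotonicity, so the constant is paid once. Example 4 shows that (A3) cannot be omitted.

\section{Examples and Sharpness of the Constants}\label{sec:examples}

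Three of the examples use additive uniform noise. On two states at distance $\Delta$, uniform noise of width $\ell$ is equivalent to an erasure channel with erasure probability $(1-\Delta/\ell)^+$. Hence (A1) and (A2) hold whenever sensor 2 has the smaller width.

\subsection{Example 1. The Constant $1/2$ for Log-concave Noise}

Let $k=1$ and let $X_1$ be uniform on $[-n,n]$. Sensor 1 has uniform noise on $[0,1]$, and sensor 2 has uniform noise on $[0,\ell]$ with $\ell<1$. Put $\eta=(1-\ell)/2$ and
\[
r(x,a)=\one\{a-x\in[0,\eta]\cup[1-\eta,1]\}.
\]
The action $a=Y^{(1)}_1$ earns $2\eta$, and a fine finite grid of actions comes arbitrarily close to this. The two strips are separated by a gap of length $\ell$, so an interval of length $\ell$ meets their union in length at most $\eta$. Integrating over the range of $Y^{(2)}_1$ gives
\[
V_2(r)\le\frac{(2n+\ell)\,\eta}{2n\ell}.
\]
The ratio of this bound to $2\eta$ tends to $1/2$ as $n\to\infty$ and $\ell\to1$. Thus an arbitrarily small reduction in noise can cost nearly half of the reward.

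\subsection{Example 2. The Factors $2$ and $2^d$}

Let $\X=\{1,2,3\}$, $k=1$, and
\[
B_2=\begin{bmatrix}1&0\\1/2&1/2\\0&1\end{bmatrix},\qquad
B_1=\begin{bmatrix}1&0\\1/2&1/2\\1&0\end{bmatrix}.
\]
The matrix $B_2$ is TP2. On the pairs $\{1,2\}$ and $\{2,3\}$ the sensors agree up to relabeling, and on $\{1,3\}$ sensor 1 is uninformative. So (A2) holds.

Let the state in $\X^d$ equal $(2,\dots,2)$ with probability $\epsilon$, and otherwise be uniform on $\{1,3\}^d$. Let $g$ be the indicator of $(2,\dots,2)$. The output of sensor 2 is independent of $g$. Sensor 1 reveals $g$ unless all of its outputs equal the first symbol. Therefore
\[
\Sigma_2(g)=\epsilon(1-\epsilon),\qquad
\Sigma_1(g)=\frac{2^{-d}\epsilon(1-\epsilon)}{1-\epsilon+2^{-d}\epsilon}.
\]
The ratio tends to $2^d$ as $\epsilon\to0$. For $\epsilon\le1/2$, the error probabilities in guessing $g$ are $\epsilon$ and $2^{-d}\epsilon$. This proves sharpness in Corollary~\ref{cor:vector} and, with $d=1$, in Theorem~\ref{thm:risk}.

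\subsection{Example 3. Reversal of the MSE for Two TP2 Sensors}

Let $X_1$ be uniform on $\{1,\dots,2n\}$ and let $g\in\{0,1\}$ be its parity. Give sensors 2 and 1 uniform noise of widths $2$ and $3$, respectively. Away from the ends, one observation leaves two or three consecutive states equally likely. As $n\to\infty$, sensor 2 has MSE $1/4$ and error probability $1/2$. Sensor 1 has MSE $2/9$ and error probability $1/3$.

\subsection{Example 4. Dynamics That Are Not TP2}

Let $X_t=\Phi+N_t$, where $\Phi$ is uniform on $\{0,1/m,\dots,(m-1)/m\}$, $m\ge2$, the $N_t$ are uniform on $\{1,\dots,n\}$, and all are independent. This is a Markov chain. Give sensors 2 and 1 uniform noise on $[0,1]$ and $[0,1+\epsilon]$, with $0<\epsilon<1$.

An observation from sensor 2 has density $1/n$ on $[2,n+1]$ for every value of $\Phi$. With probability at least $1-k/n$, its record therefore says nothing about $\Phi$, and the posterior of $X_k$ is uniform on $m$ points spaced $1/m$ apart. Its MSE for $X_k$ is at least $(1-k/n)/16$, and it guesses $\Phi$ with probability at most $1/m+k/n$.

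For sensor 1, the observation modulo one has doubled density on an arc of length $\epsilon$ starting at $\Phi$. So $\Phi$ is recovered with probability tending to one as $k\to\infty$, uniformly in $n$. Given $\Phi$, the state is determined except with probability at most $2\epsilon$, in which case two candidates at distance one remain. The MSE for $X_k$ is thus at most $\epsilon/2+o(1)$.

Choose $m$ and $1/\epsilon$ large, then $k$, then $n$. Without (A3), no absolute constant is valid at all times for either rewards or MSE, even for the MSE of the state itself.

\section{Controlled Sensing POMDPs with Many States}\label{sec:pomdp}

Let the state be a Markov chain with any finite number of states. At each time a policy chooses a sensor $u_k\in\{1,\dots,U\}$ on the basis of past observations. The choice does not affect the transitions. We consider two objectives, each with discount factor $\rho\in[0,1)$.

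The first is a tracking cost. Given a vector-valued function $g$ and sensor prices $\kappa(u)>0$, put
\[
J(\mu)=\E_\mu\sum_{k\ge1}\rho^{k-1}\Bigl[\kappa(u_k)+\bigl\|g(X_k)-\E_\mu[g(X_k)\mid\text{history up to }k]\bigr\|^2\Bigr].
\]
The second is the discounted reward of \cite{Kri19}, with nonnegative reward vectors $r_u$. Its value function solves
\[
V(\pi)=\max_u\{r_u'\pi+\rho\,C(\pi,u)\},
\]
where $C(\pi,u)$ is the expectation of $V$ at the next posterior when sensor $u$ is used. The two-state result of \cite{Kri19} rests on $C(\pi,u)$ being increasing in precision.

\begin{theorem}[Controlled sensing]\label{thm:pomdp}\leavevmode
\begin{enumerate}
\item Assume (A3). Let sensor $U$ be TP2 and dominate every other sensor as in (A2). Then case 1 of Theorem~\ref{thm:reward} and the inequalities of Theorem~\ref{thm:risk} hold with $U$ as sensor 2 and with the history of any policy in place of the record of sensor 1. The policy $\bar\mu$ that always uses $U$ satisfies
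\[
J(\bar\mu)\le\max\Bigl\{2,\frac{\kappa(U)}{\min_u\kappa(u)}\Bigr\}\inf_\mu J(\mu).
\]
\item Let the transition matrix be arbitrary. If sensor $v$ is TP2 and dominates sensor $u$ as in (A2), then $C(\pi,v)\ge C(\pi,u)/3$ for all $\pi$. If in addition both have additive log-concave noise, then $C(\pi,v)\ge C(\pi,u)/2$, and $1/2$ cannot be increased.
\end{enumerate}
\end{theorem}

\begin{proof}
For statement 1, the proofs of the quoted results compare the sensors only through Lemma~\ref{lem:match}, which allows adaptive policies. Summing the bounds on errors and prices over time gives the bound on $J$.

For statement 2, each policy has a nonnegative vector of expected total rewards, indexed by the initial state, and these vectors are bounded. Hence $V$ is a uniform limit of maxima of finitely many nonnegative linear functions. Apply cases 2 and 3 of Theorem~\ref{thm:reward} with $k=1$ and the predicted belief as prior.

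For sharpness, restrict the state in Example 1 to a fine grid and keep it constant in time. Introduce one action with zero reward that uses sensor 1. For each $a$, introduce an action with reward $r(\cdot,a)$ that uses sensor 2. As $\rho\to0$, the two continuation values tend to $V_1(r)$ and $V_2(r)$.
\end{proof}

{\em Remark}. The preprint \cite[Theorem 3.2]{Kri18} asserts statement 2 with constant one for TP2 models with any number of states. The last construction shows that this fails in general. The absolute continuity condition imposed there can be met by adding the same small Gaussian noise to both sensors, which preserves log-concavity and the dispersive order \cite[Sec.~3.B]{SS07}.

\section{Discussion}

Under TP2 dynamics, comparing a TP2 sensor with a competitor on pairs of states controls every nonnegative reward and every mean square error for the current state, up to constants that do not change with time. The constants are sharp for rewards in the log-concave model and for estimation errors under (A1)--(A3).

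Three questions remain. Is $1/2$ valid in Theorem~\ref{thm:reward} for every TP2 sensor, at least for one observation? What is the best factor in Theorem~\ref{thm:risk} when both sensors are TP2? In that case, does an absolute factor hold for every nonnegative loss?

\appendices

\section{Matching Statistics Between the Sensors}\label{app:match}

A {\em quantization} is a variable $\Theta=h(X_k)$, where $h:\X\to\{1,\dots,n\}$ is increasing and takes each value with positive probability. Nonnegative step functions approximate any nonnegative function in $L^1$ of the law of $X_k$. Both $V_u$ and $e_u$ are Lipschitz in that norm. We may therefore assume, when convenient, that $r$ and $L$ depend on the state only through a quantization.

A nonnegative function on a product of ordered sets is MTP2 if $F(z\vee z')F(z\wedge z')\ge F(z)F(z')$. We use three facts from \cite{KR80}.
\begin{itemize}
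\item Products and marginals of MTP2 functions are MTP2. In particular, compositions of TP2 kernels are TP2.
\item Under an MTP2 density, bounded increasing functions are nonnegatively correlated (the FKG inequality).
\item If $(i,z)\mapsto p_i(z)$ is MTP2 and each $p_i$ is a density, then the corresponding laws are stochastically increasing in $i$.
\end{itemize}

A test is a measurable function with values in $[0,1]$, and $P\psi$ denotes the expectation of $\psi$ under $P$. The letters $P,p$ refer to sensor 2 and $Q,q$ to sensor 1.

\begin{lemma}\label{lem:threshold}
Let the families $(P_x)$ and $(Q_x)$ satisfy (A1) and (A2). For a test $\varphi$, put
\[
l_x(\varphi)=\min\{z\in[-\infty,\infty]:P_x(z,\infty)=Q_x\varphi\}.
\]
Let $S$ be a set of states and $z^*=\sup_{x\in S}l_x(\varphi)$. Then $P_x(z^*,\infty)\le Q_x\varphi$ for $x\in S$, and $P_x(z^*,\infty)\ge Q_x\varphi$ for every upper bound $x$ of $S$.
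\end{lemma}

\begin{proof}
The first assertion is immediate, as is the case $S=\emptyset$. Since distribution functions are continuous, it suffices to prove $P_{x'}(l,\infty)\ge Q_{x'}\varphi$ for $x<x'$ and $l=l_x(\varphi)$.

By (A2) there is a test $\psi$ with $P_x\psi=Q_x\varphi$ and $P_{x'}\psi=Q_{x'}\varphi$. Put $\psi_+=(1-\psi)\one_{(l,\infty)}$ and $\psi_-=\psi\one_{(-\infty,l]}$. Then $P_x\psi_+=P_x\psi_-$, and we need $P_{x'}\psi_+\ge P_{x'}\psi_-$. By TP2,
\[
(P_{x'}\psi_+)(P_x\psi_-)\ge(P_{x'}\psi_-)(P_x\psi_+),
\]
which settles the case $P_x\psi_->0$. If $p_x(z)=0<p_{x'}(z)$, then TP2 forces $p_x=0$ on $(z,\infty)$, so $z\ge l$ by minimality of $l$. Hence $P_x\psi_-=0$ implies $P_{x'}\psi_-=0$, which settles the other case.
\end{proof}

\begin{lemma}\label{lem:mixture}
Assume (A1) and (A2). Let $\nu_1,\dots,\nu_n$ be laws on $\X$ whose densities $\nu_i(x)$ are TP2 in $(i,x)$. Then $P_i=\nu_iB_2$ and $Q_i=\nu_iB_1$ also satisfy (A1) and (A2).
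\end{lemma}

\begin{proof}
(A1) follows by composition. For $i<j$ and $s\ge0$, the signed density $\nu_j-s\nu_i$ is nonpositive on an initial segment $S$ of $\X$ and nonnegative on its complement. For every test $\varphi$, Lemma~\ref{lem:threshold} therefore gives a test $\psi$ with
\[
(P_j-sP_i)\psi\ge(Q_j-sQ_i)\varphi .
\]
By Blackwell's theorem for two states \cite{Bla53,Tor91}, this property for all $s$ and $\varphi$ is equivalent to (A2) for the pair $i,j$.
\end{proof}

\begin{lemma}[Matching]\label{lem:match}
Assume (A1)--(A3), and let $\Theta$ be a quantization. For every statistic $\delta$ of $Y^{(1)}_{1:k}$ with values in $\{0,\dots,n\}$, there is such a statistic $\delta'$ of $Y^{(2)}_{1:k}$ with
\begin{equation}\label{eq:match}
\begin{aligned}
\prob(\delta'\ge j\mid\Theta=i)&\le\prob(\delta\ge j\mid\Theta=i)&&\text{for }j\ge i,\\
\prob(\delta'\ge j\mid\Theta=i)&\ge\prob(\delta\ge j\mid\Theta=i)&&\text{for }j\le i.
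\end{aligned}
\end{equation}
Statistics may be randomized. The conclusion also holds if sensor 1 is chosen adaptively from finitely many sensors that each satisfy (A2).
\end{lemma}

\begin{proof}
Relation (\ref{eq:match}) is transitive, so we replace the observations one at a time, for $t=k,k-1,\dots,1$. At step $t$, let $D$ consist of $Y^{(1)}_{1:t-1}$, $Y^{(2)}_{t+1:k}$ and any external randomization. The current statistic $\delta$ is a function of $D$ and $Y^{(1)}_t$. The joint law of $(D,\Theta)$ does not depend on the sensor used at time $t$. In the adaptive case, $D$ determines which sensor is being replaced.

Condition on $D$. The joint density of $(X_t,\Theta)$ is obtained by composing the transition densities with the TP2 kernel $\one\{h(x)=i\}$, after multiplying by likelihood factors that each involve one state variable. It is therefore TP2. For a constant state only the last kernel appears. By Lemma~\ref{lem:mixture}, the conditional laws of $Y^{(2)}_t$ and $Y^{(1)}_t$ given $D$ and $\Theta=i$ satisfy (A1) and (A2), for the indices $i$ of positive conditional probability.

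Using these conditional laws and indices, put
\[
z_j=\max_{i\le j}\,l_i\bigl(\one\{\delta\ge j\}\bigr),\qquad j=1,\dots,n,
\]
with $\max\emptyset=-\infty$. These thresholds are measurable in $D$. They increase with $j$, because $l_i(\varphi)$ increases when $\varphi$ decreases. Let $\delta'$ be the number of thresholds below $Y^{(2)}_t$. Then $\{\delta'\ge j\}=\{Y^{(2)}_t>z_j\}$, and Lemma~\ref{lem:threshold} gives (\ref{eq:match}) conditionally on $D$. Average over $D$ given $\Theta=i$.
\end{proof}

The proof is unchanged if the law of the state path is reweighted by a function of $X_k$. Note also that (\ref{eq:match}) gives, for every integer $m\ge0$,
\begin{equation}\label{eq:close}
\prob(|\delta'-i|\le m\mid\Theta=i)\ge\prob(|\delta-i|\le m\mid\Theta=i).
\end{equation}

\section{Proof of Theorem~\ref{thm:reward}}\label{app:reward}

Let $P_i$ and $Q_i$ be the laws of the two records given $\Theta=i$. It suffices to find a nonnegative kernel $K$ such that
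\begin{equation}\label{eq:cover}
P_iK\ge Q_i\ \text{ for all }i,\qquad K(z,\cdot)\text{ has total mass at most }1/c .
\end{equation}
Indeed, complete $cK$ to a Markov kernel and apply the optimal rule of sensor 1 to its output. Since $r\ge0$, this earns at least $cV_1(r)$. In case 3 we construct $K$ directly for the laws given $X_k=x$.

\subsection{Proof of Case 1}

For $w\in[0,1]^n$, put $\Lambda_P(w)=\int\max_iw_ip_i$, and define $\Lambda_Q$ in the same way. Since $\Lambda_Q(w)=\max_\delta\sum_iw_iQ_i(\delta=i)$, inequality (\ref{eq:close}) with $m=0$ gives
\begin{equation}\label{eq:map}
\Lambda_Q(w)\le\Lambda_P(w).
\end{equation}
The function $(i,z)\mapsto p_i(z)$ is MTP2, being a marginal of a product of TP2 factors. The next lemma finds weights that have bounded $\Lambda_P$ and are not too small, on average, at the true state.

\begin{lemma}\label{lem:weights}
Let $p_1,\dots,p_n$ be positive densities on $\R^k$ with $(i,z)\mapsto p_i(z)$ MTP2. Let $\hat\theta(z)$ maximize $p_i(z)$ over $i$, and put
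\[
w^b_i=\max\{w\in[0,1]:P_i(p_b\ge w\,p_i)\ge1/5\}.
\]
Then $\Lambda_P(w^b)\le9$ for every $b$, and $\int w^{\hat\theta(z)}_i\,p_i(z)\,dz\ge9/80$ for every $i$.
\end{lemma}

\begin{proof}
For $i<j$ the ratio $p_j/p_i$ is increasing in $z$.

{\em Step 1: the bound on $\Lambda_P$.} Fix $b$ and write $w=w^b$. For $i\le b$ put $S_i=\max_{j\le i}w_jp_j$, with $S_0=0$. The function
\[
\frac{S_i-S_{i-1}}{p_i}=\Bigl(w_i-\frac{S_{i-1}}{p_i}\Bigr)^+
\]
is increasing. The set $A_i=\{p_b\ge w_ip_i\}$ is increasing and has $P_i(A_i)\ge1/5$. The FKG inequality under $P_i$ gives
\[
\frac15\int(S_i-S_{i-1})\le\int(S_i-S_{i-1})\one_{A_i}.
\]
At a point of $A_i$ where $S_i>S_{i-1}$, we have $S_i=w_ip_i\le p_b$. So the integrands on the right, summed over $i\le b$, are at most $p_b$. Hence $\int\max_{j\le b}w_jp_j\le5$. The same holds for $j\ge b$ by symmetry. Both maxima are at least $p_b$, since $w_b=1$. Therefore $\Lambda_P(w)\le5+5-1$.

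{\em Step 2: a maximal inequality.} For $0<s<1$ we claim that
\begin{equation}\label{eq:ville}
P_b\Bigl(\max_{j\ge b}p_j\ge p_b/s\Bigr)\le s .
\end{equation}
The sets $U_j=\{\max_{b\le l\le j}p_l\ge p_b/s\}$ are nested, each is increasing in $z$, and $U_b=\emptyset$. On $U_j\setminus U_{j-1}$ we have $p_b\le sp_j$. Stochastic monotonicity then gives
\[
P_b(U_j\setminus U_{j-1})\le s\bigl[P_j(U_j)-P_j(U_{j-1})\bigr]\le s\bigl[P_j(U_j)-P_{j-1}(U_{j-1})\bigr].
\]
Summing over $j>b$ proves (\ref{eq:ville}).

{\em Step 3: the weight at the true state.} Fix $i$ and $0<s<1$. Let $b$ be the smallest index above $i$ with $w^b_i<s$, if there is one. Consider the decreasing sets
\[
E_1=\{p_b<s\,p_i\},\qquad E_2=\Bigl\{\max_{j\ge b}p_j<p_b/s\Bigr\}.
\]
The definition of $w^b_i$ gives $P_i(E_1)>4/5$. By (\ref{eq:ville}), $P_i(E_2)\ge P_b(E_2)\ge1-s$. On $E_1\cap E_2$ we have $p_j<p_i$ for all $j\ge b$, so $\hat\theta<b$. By FKG,
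\[
P_i\bigl(\hat\theta>i,\ w^{\hat\theta}_i<s\bigr)\le1-\tfrac45(1-s).
\]
This is trivial if no such $b$ exists. The same bound holds for $\hat\theta<i$, and $w^i_i=1$. Thus $P_i(w^{\hat\theta}_i\ge s)\ge(3-8s)/5$. Integration over $0<s<3/8$ gives $9/80$.
\end{proof}

Suppose first that the densities $p_i$ are positive. Let $K(z,\cdot)$ have density
\[
K(z,y)=\frac{80}{9}\,\max_j\,w^{\hat\theta(z)}_jq_j(y).
\]
By (\ref{eq:map}) and Lemma~\ref{lem:weights}, its mass is at most $80$. Keeping only the term $j=i$ shows that $P_iK\ge Q_i$. This is (\ref{eq:cover}).

In general, first add independent $N(0,\epsilon^2)$ noise to each observation of sensor 2. The resulting densities $p^\epsilon_i$ are positive and MTP2, and $\eta=\sum_i\|p^\epsilon_i-p_i\|_1$ tends to zero with $\epsilon$. By (\ref{eq:map}), $\Lambda_Q\le\Lambda_{P^\epsilon}+\eta$. The same construction, applied to the perturbed record, gives (\ref{eq:cover}) with mass at most $80(1+\eta/9)$. Let $\epsilon\to0$ in the resulting inequality between values. \hfill$\square$

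\subsection{Proof of Case 2}

By Lemma~\ref{lem:mixture}, $(P_i)$ and $(Q_i)$ satisfy (A1) and (A2). Let $z_i$ be the smallest median of $P_i$, so that $z_1\le\dots\le z_n$. Put $C_0=(-\infty,z_1]$, $C_n=(z_n,\infty)$ and $C_i=(z_i,z_{i+1}]$ for $0<i<n$. Let $\tau_i=\int(q_i-q_{i+1})^+$ be the total variation distance between $Q_i$ and $Q_{i+1}$. We first show that
\begin{equation}\label{eq:cells}
2P_{i+1}(C_i)\ge\tau_i,\qquad 2P_i(C_i)\ge\tau_i .
\end{equation}
For tests of $P_i$ against $P_{i+1}$, the best power at level $\alpha$, minus $\alpha$, is concave and nonnegative on $[0,1]$. Its maximum is the total variation distance, which is at least $\tau_i$ by (A2). Its value at $1/2$ is therefore at least $\tau_i/2$. By the Neyman--Pearson lemma this value is $P_{i+1}(z_i,\infty)-1/2=P_{i+1}(C_i)$. Exchanging the hypotheses gives the second inequality.

Define $K(z,\cdot)=q_1$ on $C_0$ and $K(z,\cdot)=q_n$ on $C_n$. For $z\in C_i$ with $0<i<n$, define
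\begin{equation}\label{eq:K3}
K(z,\cdot)=\min(q_i,q_{i+1})+\frac{(q_i-q_{i+1})^+}{2P_i(C_i)}+\frac{(q_{i+1}-q_i)^+}{2P_{i+1}(C_i)} .
\end{equation}
If $\tau_i=0$, take $q_i=q_{i+1}$ everywhere and omit the fractions. By (\ref{eq:cells}), the mass is at most $3$.

It remains to prove $\int K(z,y)p_x(z)\,dz\ge q_x(y)$ for each index $x$ and each $y$. The definition of $K$ is additive over the level sets of the sequence $i\mapsto q_i(y)$, and over the maximal integer intervals in a level set. So we may assume that this sequence is the indicator of $\{a,\dots,b\}$ and that $a\le x\le b$.

Then $K=1$ on $(z_a,z_b]$. If $b<n$, then $K=1/(2P_b(C_b))$ on $C_b$, and TP2 gives
\[
\frac{P_x(C_b)}{2P_b(C_b)}\ge\frac{P_x(z_b,\infty)}{2P_b(z_b,\infty)}=P_x(z_b,\infty).
\]
So $C_b$ contributes at least $P_x(z_b,\infty)$. This is also true if $b=n$. In the same way, $C_{a-1}$ contributes at least $P_x(-\infty,z_a]$. The three contributions sum to at least one. \hfill$\square$

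\subsection{Proof of Case 3}

{\em Step 1: uniform layers.} In both state models, $X_{1:k}=vX_k+N$ for a fixed vector $v$ with $v_k=1$ and a possibly degenerate Gaussian vector $N$ independent of $X_k$. Write a record $y$ in the coordinates $s=y_k$ and $\omega=(y_t-v_ty_k)_{t<k}$. Given $X_k=x$, the record of sensor $u$ has density $f_u(\omega,s-x)$. Here $f_u$ is log-concave on $\R^k$, because convolution preserves log-concavity. The law of $\omega$ does not depend on $x$.

For $\eta>0$, the set $I_u(\omega,\eta)=\{t:f_u(\omega,t)>\eta\}$ is an interval. The measure
\[
\mu_u(d\omega,d\eta)=|I_u(\omega,\eta)|\,d\omega\,d\eta
\]
is a probability measure whose first marginal is the law of $\omega$. Let $R_u=1/|I_u|$, regarded as a random variable under $\mu_u$. Its mean is $\int\sup_tf_u(\omega,t)\,d\omega$, which is finite because log-concave densities have an exponentially decaying envelope. Since the intervals are nested in $\eta$, for $\ell>0$ we have
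\begin{equation}\label{eq:coverage}
\Gamma_u(\ell):=\E\min(1,\ell R_u)=\iint\min(|I_u|,\ell)\,d\eta\,d\omega=\int\max_a\int_{a-\ell/2}^{a+\ell/2}f_u(\omega,t)\,dt\,d\omega .
\end{equation}

{\em Step 2: comparison of the layers.} We show that $\Gamma_1\le\Gamma_2$. Assumption (A3) holds because $\lambda\ge0$. Reweight the model so that $X_k$ is uniform on $[-T,T]$, leaving the laws given $X_k$ unchanged. For a constant state, simply use this prior.

Let $a(\omega)$ be a measurable maximizer in (\ref{eq:coverage}) for sensor 1. The estimator $s-a(\omega)$, projected onto $[-T,T]$, is within $\ell/2$ of $X_k$ with probability at least $\Gamma_1(\ell)$. Quantize both the state and this estimator into cells of length $\epsilon$. Apply (\ref{eq:close}) with $m=\lfloor\ell/(2\epsilon)\rfloor+1$. The midpoint of cell $\max(\delta',1)$ is then an estimator for sensor 2 that is within $\ell/2+2\epsilon$ of $X_k$ with probability at least $\Gamma_1(\ell)$.

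On the other hand, integrating over $|s|\le T$ and using (\ref{eq:coverage}) bounds this probability by
\[
\Gamma_2(\ell+4\epsilon)+\prob\bigl(|Y^{(2)}_k|>T\bigr).
\]
The second term vanishes as $T\to\infty$. Letting $\epsilon\to0$ proves $\Gamma_1\le\Gamma_2$.

Thus $\E\min(R_1,\theta)\le\E\min(R_2,\theta)$ for all $\theta$. By Strassen's theorem \cite{Str65}, \cite[Theorem 4.A.5]{SS07}, integrable variables with this property can be coupled so that $\E[R_1\mid R_2]\le R_2$. Extend this to a coupling of $\mu_2$ and $\mu_1$ in which
\[
(\omega_2,\eta_2)\to R_2\to R_1\to(\omega_1,\eta_1)
\]
is a Markov chain. Let $H(\omega)$ be the supremum of the normalized density $f_2(\omega,\cdot)/\int f_2(\omega,t)\,dt$. The definition of $\mu_2$ gives $\E[R_2\mid\omega_2]=H(\omega_2)$. Hence
\begin{equation}\label{eq:heights}
\E[R_1\mid\omega_2]\le H(\omega_2).
\end{equation}

{\em Step 3: covering one layer.} Let $f$ be a log-concave density on $\R$ with supremum $H$, and let $I=(a,b)$. We construct a nonnegative measure $\sigma_{f,I}$ with
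\begin{equation}\label{eq:layer}
f*\sigma_{f,I}\ge\one_I,\qquad\sigma_{f,I}(\R)=|I|+1/H .
\end{equation}
After a translation, and with $f$ upper semicontinuous, we may assume that $f(0)=H$. Let $F$ be its distribution function and put
\[
\sigma_{f,I}=\operatorname{Leb}|_I+\frac{1-F(0)}{H}\,\delta_a+\frac{F(0)}{H}\,\delta_b ,
\]
where $\delta_a$ and $\delta_b$ are point masses. Log-concavity gives $Hf(t+t')\le f(t)f(t')$ when $t$ and $t'$ have the same sign. Integrating in $t'$ yields
\[
1-F(t)\le\frac{1-F(0)}{H}f(t)\quad(t>0),\qquad F(t)\le\frac{F(0)}{H}f(t)\quad(t<0).
\]
For $t\in I$, the Lebesgue part contributes $F(t-a)-F(t-b)$ to $f*\sigma_{f,I}(t)$. The point masses contribute at least $1-F(t-a)$ and $F(t-b)$. This proves (\ref{eq:layer}).

{\em Step 4: the kernel.} Given the record $(\omega_2,s)$ of sensor 2, draw $(\omega_1,\eta_1)$ from the coupling conditionally on $\omega_2$. Let $f$ be $f_2(\omega_2,\cdot)$ normalized, and let $I=I_1(\omega_1,\eta_1)$. Output $(\omega_1,s+t)$, with $t$ weighted by the measure $R_1\sigma_{f,I}$. This defines a nonnegative kernel $K$. By (\ref{eq:heights}) and (\ref{eq:layer}), its total mass is
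\[
\E\Bigl[1+\frac{R_1}{H(\omega_2)}\Bigm|\omega_2\Bigr]\le2 .
\]
Given $X_k=x$, the variable $s-x$ has density $f$ conditionally on $(\omega_2,\omega_1,\eta_1)$, and $(\omega_1,\eta_1)$ has law $\mu_1$. By (\ref{eq:layer}), the output has density at $(\omega_1,s')$ at least
\[
\int\one\{s'-x\in I_1(\omega_1,\eta_1)\}\,d\eta_1=f_1(\omega_1,s'-x)
\]
almost everywhere. This is (\ref{eq:cover}) with $c=1/2$, simultaneously for all $x\in\R$. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:risk} and Corollary~\ref{cor:vector}}\label{app:risk}

\subsection{Proof of Theorem~\ref{thm:risk}}

For statement 1, let $L$ depend on the state through a quantization $\Theta$. Let $\varphi\in\{0,1\}$ be an optimal decision for sensor 1, and put $\beta_i=\prob(\varphi=1\mid\Theta=i)$. Apply Lemma~\ref{lem:match} to the two statistics $n\varphi$ and $n(1-\varphi)$. Since (\ref{eq:match}) is an equality at $j=i$, we obtain statistics $S$ and $T$ of the record of sensor 2 with
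\[
\prob(S\ge i\mid\Theta=i)=\beta_i,\qquad\prob(T\ge i\mid\Theta=i)=1-\beta_i,\qquad i=1,\dots,n.
\]
Let sensor 2 decide $\psi=\one\{S\ge T\}$. For every $i$,
\[
\{S\ge T\}\subseteq\{S\ge i\}\cup\{T<i\},\qquad\{S<T\}\subseteq\{S<i\}\cup\{T\ge i\}.
\]
Hence $\prob(\psi=1\mid\Theta=i)\le2\beta_i$ and $\prob(\psi=0\mid\Theta=i)\le2(1-\beta_i)$. Since $L\ge0$, this gives $e_2(L)\le2e_1(L)$.

For statement 2, let $\phi''$ be the second derivative measure of $\phi$ on the interior of its interval. Taylor's formula about the mean gives, for an integrable variable $Z$ with values in that interval,
\[
\E\phi(Z)-\phi(\E Z)=\int\min\bigl\{\E(Z-t)^+,\ \E(t-Z)^+\bigr\}\,\phi''(dt).
\]
The first entry is the smaller one for $t\ge\E Z$, and the second for $t\le\E Z$. Apply this identity under the posterior, and put $L_t(x,0)=(g(x)-t)^+$ and $L_t(x,1)=(t-g(x))^+$. Tonelli's theorem gives
\[
\E\phi(G)-\E\phi(m_u)=\int e_u(L_t)\,\phi''(dt),
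\]
so statement 1 implies (\ref{eq:jensen}).

Statement 3 follows by taking $\phi(t)=t^2$ and applying (\ref{eq:jensen}) to every linear combination of the coordinates of $g$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:vector}}

Write the state as $X=(X^1,\dots,X^d)$, and replace the record of one coordinate at a time. When coordinate $j$ is replaced, condition on the records $D$ of the other coordinates. The record of coordinate $j$ is independent of $(X,D)$ given $X^j$. The conditional decision problem is therefore a scalar localization problem, with prior $\prob(X^j\in\cdot\mid D)$ and binary loss $\E[L(X,a)\mid X^j,D]$.

By Theorem~\ref{thm:risk}, each replacement at most doubles the conditional risk, and hence the risk. After $d$ replacements, $e_2(L)\le2^de_1(L)$. The other two statements follow from this one as above. \hfill$\square$

\end{document}
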